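\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\ls}{\mathcal L}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{A Characterization of Optimal Proper Learning\\ in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

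\begin{document}
\maketitle

\begin{abstract}
Every learnable multiclass problem can be learned from $O(\ln(1/\delta)/\eps)$ examples, but in general only by an improper learner. In binary classification, the dual Helly number determines when a proper learner attains this rate. Asilis, H{\o}gsgaard and Velegkas asked whether some combinatorial dimension does the same in multiclass classification, where uniform convergence fails and proper learning may be impossible altogether.

We show that one does. We introduce \emph{hollow cubes}, which generalize both the pseudo-cubes behind the DS dimension and the hollow stars behind the dual Helly number. A class has an optimal proper learner if and only if the resulting \emph{hollow dimension} is finite. This holds, with arbitrary label spaces, for all classes on a countable domain and for closed classes on any domain. Some restriction of this kind is unavoidable. As a consequence, once hollow stars have bounded size, the optimal rate is decided at a single constant accuracy: it is attainable exactly when all version spaces can be properly learned to that accuracy from a bounded number of examples. The main tool is a procedure that merges two hypotheses into one while losing only $O(1/m)$ of the mass on which either is correct.
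\end{abstract}

\section{Introduction}\label{sec:intro}

In multiclass classification, a learner must predict labels drawn from a set that may be very large or infinite. In the realizable PAC model \cite{Val84}, the statistical cost of this task is now known. A class $\cH$ is learnable exactly when its DS dimension $d_{DS}$ is finite \cite{DS14,BCDMY22}, and $\Theta\big((d_{DS}+\ln(1/\delta))/\eps\big)$ examples are necessary and sufficient \cite{HMZ24,HMMS26,Pab26}. The learners attaining this bound are \emph{improper}: their output need not belong to $\cH$.

For two labels, we also know what it costs to insist on a member of $\cH$. Empirical risk minimization (ERM) can lose a factor of $\ln(1/\eps)$ \cite{AO07}, and a majority vote of several ERMs removes it \cite{Han16,Lar23,AHLZ24,RZ26}. Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ20} determined when the vote can be dispensed with. A closed class of finite VC dimension has a proper learner with the optimal dependence on $\eps$ if and only if its \emph{dual Helly number} is finite.

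With many labels, far less is known. Some learnable classes have no proper learner at all \cite{DS14}. Asilis, H{\o}gsgaard and Velegkas \cite{AHV25} showed that majorities of ERMs attain the rate $O(1/\eps)$ when the Graph dimension is finite, and that some learnable classes defeat every aggregation of boundedly many proper learners. They ended by asking for a multiclass counterpart of the theorem of Bousquet et al.

The standard tools do not reach this question. The binary proof rests on uniform convergence, which requires finite Graph dimension. Its usual substitute, the one-inclusion graph \cite{HLW94}, makes a separate decision at each test point, and nothing forces these decisions to come from a single hypothesis. The question is therefore:
\begin{quote}
\emph{Which multiclass problems can one proper learner solve at the optimal rate? Is there a combinatorial dimension that identifies them?}
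\end{quote}

\subsection{Results}

As in \cite{BHMZ20}, ``optimal'' refers to the dependence on $\eps$ and $\delta$, and constants may depend on the class.
\begin{itemize}
\item \textbf{A characterization.} A \emph{hollow star} is a minimal unrealizable set of examples. A \emph{hollow cube} is a finite family of realizable samples which, in each coordinate, splits into groups whose entries in that coordinate form a hollow star of a fixed version space. Let $k$ be the largest size of a hollow star and $d$ the largest dimension of a hollow cube. Theorem~\ref{thm:main} shows that an optimal proper learner exists if and only if the \emph{hollow dimension} $\max\{k,d\}$ is finite. It covers all classes on countable domains and all closed classes, and so answers the question of \cite{AHV25}.

\item \textbf{Upper and lower bounds.} Theorem~\ref{thm:upper} gives a deterministic proper learner with sample complexity
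\[
O\!\left(\frac{(2^kd)^{O(k)}+k\ln(1/\delta)}{\eps}\right).
\]
Theorem~\ref{thm:lower} gives lower bounds of order $(\ln k)/\eps$ and $d/(k\eps)$ for every class, at suitable $\eps$ and $\delta$. The bounds are polynomially related for each fixed $k$. We do not determine the exact dependence on $k$ and $d$.

\item \textbf{Constant accuracy suffices.} If $k$ is finite, an optimal proper learner exists exactly when all version spaces can be properly learned to error below $1/(2k)$ from a bounded number of examples (Corollary~\ref{cor:weak}). If $k=2$, then as soon as a strict majority of any number of proper learners attains error below $1/4$, a single proper learner attains the optimal rate (Corollary~\ref{cor:two}). The DS dimension, the Graph dimension and the dual Helly number cannot, even jointly, replace the new dimension (Example~\ref{ex:cantor}).
\end{itemize}

\subsection{Techniques}

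We identify a hypothesis with the set of examples it classifies correctly. A proper learner must then output a realizable set that covers most of the distribution. The upper bound has three steps.

First, the existence of a hollow cube of dimension $d+1$ is a linear feasibility problem. When there is no such cube, the signs of a Farkas certificate define a proper learner that sees $d$ examples and is correct with probability at least $1/(d+1)$. Running it on the mistakes of the current hypothesis produces a second hypothesis that repairs a fixed fraction of those mistakes.

Second, we merge the two hypotheses. This is the main step. The difficulty is that a set can be compatible with all the training data and still conflict with much of the unseen data. We split the sample into blocks, and for each of several unions of blocks we learn a part of the second hypothesis that is compatible with that union. For each block, we then intersect all the outputs that never saw it. If every block conflicted with its own intersection, the conflicts would assemble into a large hollow cube. So some intersection is compatible with data that played no part in its construction, and we can relearn the first hypothesis around it. Both learning problems take place \emph{inside a single hypothesis}, where hollow stars are smaller by one. This allows an induction on $k$.

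Third, we repeat the first two steps on samples of geometrically increasing size. The losses from merging then sum to $O(1/m)$, with no logarithmic factor.

Several ingredients are borrowed. Getting one coordinate out of $d+1$ right is the starting point of Brukhim et al.\ \cite{BCDMY22} in the improper setting. Learning on the error region of an earlier hypothesis is familiar from boosting and from \cite{Sim15,Han16}. To pass to high probability, we combine a theorem of \cite{ACSZ23} with the supermajority projection of \cite{KLMY19,BHMZ20}. The lower bounds adapt standard arguments.

\subsection{Related Work}

\paragraph{Binary Classification.}
The dual Helly number was introduced in \cite{KLMY19} under the name coVC dimension. Bousquet et al.\ \cite{BHMZ20} defined hollow stars and showed that, for closed classes, their largest size $k$ equals the dual Helly number. For such classes they proved the proper upper bound $O\big(k^2(\mathrm{VC}\cdot\ln k+\ln(1/\delta))/\eps\big)$. In the binary case, their dependence on $k$ is much better than ours.

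\paragraph{Multiclass Classification.}
The Graph dimension governs the worst ERM \cite{DSBS15} and bounds the sample complexity of majorities of ERMs \cite{AHV25}, but it can be infinite when an optimal proper learner exists. The closest relative of our definition is the \emph{packed dimension} of Hanneke, Mansouri, Pour, Shaeiri and Wang \cite{HMPSW26}, which characterizes improper learnability when each input has several correct labels. Its witnesses also group patterns into small conflicting blocks in each direction. There a conflict occurs at a single input, only a constant fraction of the patterns need be grouped, and the upper bound carries logarithmic factors. Here conflicts involve different inputs, and the logarithmic factor is precisely what is at stake.

\paragraph{Limits of Characterizations.}
Learnability can be independent of the axioms of set theory \cite{BHMSY19}, and the same is true of proper multiclass learnability \cite{ADDST25}. Remark~\ref{rem:closed} explains why this forces an assumption such as countability or closedness.

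\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $Z^*$ for the set of finite sequences in $Z$. For a sequence $\sigma$, we write $\sigma_{-i}$ for $\sigma$ with its $i$-th entry deleted. When a sequence is used as a set, it stands for the set of its entries.

A random sequence is \textbf{exchangeable} if its law is invariant under permutations of the positions. Exchangeability of the entries in a given set of positions survives conditioning on any event that is invariant under permuting those positions. We use this repeatedly.

\subsection{Learning Theory}

Let $\cX$ be a domain, $\cY$ a label space, $\cZ=\cX\times\cY$ the set of \textbf{examples}, and $\cH\subseteq\cY^{\cX}$ a nonempty class. A set of examples is \textbf{realizable} if some $h\in\cH$ is consistent with it, and \textbf{finitely realizable} if all its finite subsets are realizable. The class is \textbf{closed} if every finitely realizable set is realizable \cite{KLMY19,BHMZ20}. For a finite realizable set $S$, the \textbf{version space} $\cH_S$ consists of the hypotheses consistent with $S$.

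To avoid questions of measurability, we take distributions on $\cZ$ to have countable support. This is no restriction when $\cX$ is countable. A distribution $\cD$ is \textbf{realizable} if its support is finitely realizable. The \textbf{error} of a classifier $f$ is $\ls_\cD(f)=\P_{(x,y)\sim\cD}[f(x)\ne y]$. A learner is \textbf{proper} if its output always lies in $\cH$. We write $m_\cH(\eps,\delta)$ for the least sample size at which some proper learner, possibly randomized, has error at most $\eps$ with probability at least $1-\delta$ under every realizable distribution.

\begin{definition}
A proper learner $\cA$ is \textbf{optimal} for $\cH$ if there is a constant $c=c(\cH)$ such that, for every realizable $\cD$, every $m\ge1$ and every $\delta\in(0,1)$,
\[
\P_{T\sim\cD^m}\Big[\ls_\cD(\cA(T))\le \frac{c\ln(2/\delta)}{m}\Big]\ge1-\delta .
\]
\end{definition}

Apart from trivial classes, not even an improper learner has a better dependence on $m$ and $\delta$ \cite{HMZ24}.

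We recall two standard dimensions. A \textbf{pseudo-cube} of dimension $d$ is a finite nonempty subset of $\cY^d$ in which every vector has, for each $i$, a neighbor differing from it in coordinate $i$ alone. The \textbf{DS dimension} is the largest $d$ such that the restriction of $\cH$ to some $d$ points contains a pseudo-cube. The \textbf{Graph dimension} is the VC dimension of the graphs of the hypotheses, viewed as subsets of $\cZ$.

\begin{definition}\label{def:star}
Let $S$ be a finite realizable set. A finite set $C\subseteq\cZ$ is a \textbf{hollow star over $S$} if $S\cup C$ is not realizable, but $S\cup C'$ is realizable for every $C'\subsetneq C$. When $S=\emptyset$ we simply say \textbf{hollow star}. We write $k(\cH)$ for the supremum of the sizes of hollow stars.
\end{definition}

A set is finitely realizable if and only if it contains no hollow star. We also note the following.
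\begin{equation}\label{eq:extend}
\text{Every hollow star $C$ over $S$ is contained in a hollow star.}
\end{equation}
Indeed, $S\cup C$ contains a hollow star, which by the minimality of $C$ cannot omit any element of $C$. In particular $|C|\le k(\cH)$.

\begin{definition}\label{def:cube}
A \textbf{hollow cube} of dimension $d\ge1$ consists of a finite realizable set $S$, called its \textbf{base}, and a finite nonempty multiset $\Omega$ of sequences in $\cZ^d$, such that:
\begin{enumerate}
\item $S\cup\omega$ is realizable for every $\omega\in\Omega$;
\item for every $i\in[d]$, the multiset $\Omega$ can be partitioned into groups, called \textbf{$i$-lines}, such that the members of each group agree outside coordinate $i$, and their $i$-th entries are distinct and form a hollow star over $S$.
\end{enumerate}
We write $d(\cH)$ for the supremum of the dimensions of hollow cubes. The \textbf{hollow dimension} of $\cH$ is $\max\{k(\cH),d(\cH)\}$, where empty suprema are $0$.
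\end{definition}

A hollow star with at least two elements is a hollow cube of dimension one. A pseudo-cube on $x_1,\dots,x_d$ also gives a hollow cube, because two attainable labels at the same point form a hollow star. To see this, take two copies of each labeled sample. In each direction, order the vectors that agree outside that direction cyclically, and pair the second copy of each with the first copy of the next. Hence $d_{DS}(\cH)\le d(\cH)$. What is new in Definition~\ref{def:cube} is that the point $x$ may vary along a line. An improper learner can then be correct on the whole line, while a proper learner that fits the base cannot.

\section{Optimal Learning with a Single Proper Learner}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\cH\subseteq\cY^\cX$, and suppose that $\cX$ is countable or that $\cH$ is closed. Then $\cH$ has an optimal proper learner if and only if its hollow dimension is finite.
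\end{theorem}

Sufficiency is proved in Section~\ref{sec:upper} and necessity in Section~\ref{sec:lower}.

\subsection{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a universal constant $a$ with the following property. Suppose that $\cX$ is countable or $\cH$ is closed, and let $k\ge\max\{k(\cH),2\}$ and $d\ge\max\{d(\cH),1\}$ be integers. Then there is a deterministic proper learner $\cA$ such that, for every realizable $\cD$, every $m\ge 1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $T\sim\cD^m$,
\[
\ls_\cD(\cA(T))\le a\,k\,\frac{(9^kd+1)^{6(k-1)}+\ln(2/\delta)}{m}.
\]
\end{theorem}

The induction behind this theorem passes through auxiliary set systems, so we work in a more abstract setting. A \textbf{complex} is a nonempty family $K$ of subsets of a finite set $Z$ that is closed under taking subsets. Its members are called \textbf{faces}. Definitions~\ref{def:star} and~\ref{def:cube} and observation~\eqref{eq:extend} apply to $K$, with ``face'' in place of ``realizable set''. We call $K$ a \textbf{$(k,d)$-complex} if its hollow stars have size at most $k$ and its hollow cubes have dimension at most $d$.

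A random sequence is \textbf{admissible} for $K$ if it is exchangeable and its entries always form a face. A \textbf{learner for $K$ with constant $\Gamma$} is a map $\cA\colon Z^*\to K$ such that, for every $n\ge0$ and every admissible sequence $(T,z)$ with $|T|=n$,
\[
\P[z\notin\cA(T)]\le\frac{\Gamma}{n+1}.
\]

\begin{proposition}\label{prop:complex}
For all $k,d\ge1$, every $(k,d)$-complex has a learner with constant $(9^kd+1)^{6(k-1)}$.
\end{proposition}

We first deduce Theorem~\ref{thm:upper} from this proposition, using the following form of the main theorem of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy.\footnote{To obtain this form, take $\cZ$ as the instance space, the indicators of complements of finitely realizable sets as the class, and $\hat y\cdot\mathbf 1\{y=0\}$ as the loss of a prediction $\hat y\in[0,1]$. The predictor ignores training points with a nonzero label.}

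\begin{theorem}[\cite{ACSZ23}]\label{thm:acsz}
There is a universal constant $a_0$ with the following property. Let $p\colon\cZ^*\times\cZ\to[0,1]$ be invariant under reorderings of its first argument, and suppose that $\sum_i p(\sigma_{-i},\sigma_i)\le\Gamma$ for every finite realizable sequence $\sigma$. If $\cD$ is realizable and $m$ is a positive multiple of $4$, then with probability at least $1-\delta$ over $T\sim\cD^m$,
\[
\frac{4}{3m}\sum_{t=m/4}^{m-1}\E_{z\sim\cD}\big[p(T_{\le t},z)\big]\le a_0\,\frac{\Gamma+\ln(2/\delta)}{m},
\]
where $T_{\le t}$ consists of the first $t$ entries of $T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Gamma=(9^kd+1)^{6(k-1)}$. We claim that there is a map $G$ from $\cZ^*$ to subsets of $\cZ$ such that:
\begin{itemize}
\item[(i)] $C\not\subseteq G(T)$, for every $T\in\cZ^*$ and every hollow star $C$;
\item[(ii)] $\P[z\notin G(T)]\le\Gamma/(n+1)$, whenever $(T,z)$ is a uniformly random reordering of a realizable sequence of length $n+1$.
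\end{itemize}
View $G$ as a point of the compact space $\{0,1\}^{\cZ^*\times\cZ}$. Each instance of (i) or (ii) depends on finitely many coordinates, so it defines a closed set. Finitely many instances mention only a finite set $Z$ of examples. The realizable subsets of $Z$ form a $(k,d)$-complex, so Proposition~\ref{prop:complex} satisfies these instances simultaneously. The claim follows by compactness.

Let $p(T,z)$ be the fraction of reorderings $T'$ of $T$ with $z\notin G(T')$. By (ii), $p$ satisfies the hypothesis of Theorem~\ref{thm:acsz}. We may assume that $m$ is a positive multiple of $4$, since the bound is trivial for $m<4$ and otherwise we can discard up to three examples. Given $T\sim\cD^m$, set
\[
\bar p(z)=\frac{4}{3m}\sum_{t=m/4}^{m-1}p(T_{\le t},z),\qquad F=\{z\in\cZ:\bar p(z)<1/k\}.
\]
By (i), every hollow star $C$ satisfies $\sum_{z\in C}\bar p(z)\ge1$. Since $|C|\le k$, we get $C\not\subseteq F$. Hence $F$ is finitely realizable. By Markov's inequality and Theorem~\ref{thm:acsz}, with probability at least $1-\delta/2$,
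\[
\cD(\cZ\setminus F)\le k\,\E_{z\sim\cD}[\bar p(z)]\le a_0k\,\frac{\Gamma+\ln(4/\delta)}{m}.
\]

If $\cH$ is closed, we output a hypothesis consistent with $F$. If $\cX$ is countable, we identify it with a subset of $\N$ and truncate, as in \cite{BHMSY19}. Let $x_{\max}$ be the largest point in $T$. The set $\{(x,y)\in F:x\le x_{\max}\}$ is finite, because $F$ has at most one label at each point, and we output a hypothesis consistent with it. The points beyond $x_{\max}$ have mass greater than $\eta$ with probability at most $e^{-\eta m}$. Taking $\eta=\ln(2/\delta)/m$ completes the proof.
\end{proof}

Proposition~\ref{prop:complex} rests on two lemmas. The first supplies a learner that is correct with small but fixed probability. The second merges two faces into one.

\begin{lemma}\label{lem:weak}
Every $(k,d)$-complex $K$ admits a map $g\colon Z^d\to K$ such that $\P[z\in g(T)]\ge1/(d+1)$ for every admissible sequence $(T,z)$ with $|T|=d$.
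\end{lemma}

\begin{lemma}[Merging]\label{lem:merge}
Let $k\ge2$, $d\ge1$ and $N=9^kd+1$. Suppose that every $(k-1,d)$-complex has a learner with constant $\Gamma\ge1$. Then for any two faces $A,B$ of a $(k,d)$-complex $K$ there is a map $M_{A,B}\colon Z^*\to K$ such that, for every $n\ge 0$ and every admissible sequence $(T,z)$ with $|T|=n$,
\[
\P\big[z\in(A\cup B)\setminus M_{A,B}(T)\big]\le\frac{4N^3\Gamma}{n+1}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
We use induction on $k$. If $k=1$, then $\{z:\{z\}\in K\}$ contains no hollow star. It is therefore a face, and the learner that always outputs it never errs.

Let $k\ge2$, and let $\Gamma$ be the constant obtained for $k-1$. Set
\[
N=9^kd+1,\qquad q=d+1,\qquad \Lambda=4N^3\Gamma,\qquad \Gamma'=16q^2\Lambda .
\]
Since $q\le N$ and $64\le N$, we have $\Gamma'\le N^6\Gamma\le N^{6(k-1)}$. It thus suffices to construct a learner $\cA$ with constant $\Gamma'$. We do so by recursion on $n=|T|$.

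Let $s=\lfloor (n+1)/(4q)\rfloor$. If $s=0$, then $n+1\le\Gamma'$, and we may output $\emptyset$. Otherwise split $T$ into consecutive parts $T_0,T_1,T_2$ of lengths $n_0=n-2s$, $s$ and $s$, and proceed as follows.
\begin{enumerate}
\item Set $A=\cA(T_0)$.
\item If at least $d$ entries of $T_1$ lie outside $A$, let $B$ be the value of the map $g$ of Lemma~\ref{lem:weak} on the first $d$ of them. Otherwise let $B=\emptyset$.
\item Output $M_{A,B}(T_2)$.
\end{enumerate}

Let $(T,z)$ be admissible, and condition on $T_0$. By exchangeability, the probability that $z\notin A$ while fewer than $d$ entries of $T_1$ lie outside $A$ is at most $d/(s+1)$. Now condition also on the set of positions of $(T_1,z)$ whose entries lie outside $A$. The entries in these positions remain exchangeable. If they include $z$ and at least $d$ others, Lemma~\ref{lem:weak} gives $z\in B$ with probability at least $1/q$. Therefore
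\[
\P[z\notin A\cup B]\le\Big(1-\frac1q\Big)\P[z\notin A]+\frac{d}{s+1}.
\]
We bound $\P[z\notin A]$ by the inductive guarantee for $n_0<n$, and apply Lemma~\ref{lem:merge} conditionally on $(T_0,T_1)$. This gives
\[
\P[z\notin\cA(T)]\le\Big(1-\frac1q\Big)\frac{\Gamma'}{n_0+1}+\frac{d+\Lambda}{s+1}.
\]
We have $n_0+1\ge(1-\frac1{2q})(n+1)$ and $s+1\ge\frac{n+1}{4q}$. Also $1-\frac1q\le(1-\frac1{2q})^2$ and $d\le\Lambda$. Hence
\[
(n+1)\,\P[z\notin\cA(T)]\le\Big(1-\frac1{2q}\Big)\Gamma'+8q\Lambda=\Gamma'. \qedhere
\]
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $\Sigma$ be the set of sequences in $Z^{d+1}$ whose entries form a face. For $i\in[d+1]$, let $\Sigma_i$ be the family of sets $\ell\subseteq\Sigma$ whose members agree outside coordinate $i$ and whose $i$-th entries form a hollow star. Consider the following system in nonnegative unknowns $w(\sigma)$ and $u(i,\ell)$:
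\[
\sum_{\sigma\in\Sigma}w(\sigma)=1,\qquad\qquad
\sum_{\ell\in\Sigma_i:\ \sigma\in\ell}u(i,\ell)-w(\sigma)=0\quad\text{for all }\sigma\in\Sigma,\ i\in[d+1].
\]
If the system had a solution, it would have a rational one. After clearing denominators, $w$ would give the multiplicities of a multiset $\Omega$, and $u(i,\cdot)$ would give a partition of $\Omega$ into $i$-lines. This would be a hollow cube of dimension $d+1$ with empty base. So the system has no solution.

By Farkas' lemma, there are real multipliers $c_0<0$ and $c(\sigma,i)$ for the equations, such that every unknown has a nonnegative coefficient in the resulting combination. That is,
\begin{equation}\label{eq:farkas}
\sum_{i=1}^{d+1}c(\sigma,i)\le c_0<0\quad\text{for all }\sigma\in\Sigma,\qquad\qquad
\sum_{\sigma\in\ell}c(\sigma,i)\ge0\quad\text{for all }i\text{ and }\ell\in\Sigma_i .
\end{equation}
These conditions are preserved by permuting the coordinates and by averaging. We may therefore assume that $c(\sigma,i)$ depends only on $\sigma_i$ and on the multiset of the other entries. Define
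\[
g(T)=\big\{z\in Z:\ (T,z)\in\Sigma\ \text{ and }\ c\big((T,z),d+1\big)<0\big\}.
\]
By the second part of \eqref{eq:farkas}, $g(T)$ contains no hollow star, so it is a face. By the first part, every $\sigma\in\Sigma$ has a coordinate $i$ with $c(\sigma,i)<0$, which means that $\sigma_i\in g(\sigma_{-i})$. The lemma follows by exchangeability.
\end{proof}

The proof of Lemma~\ref{lem:merge} needs two structural facts. The first says that learning inside a face lowers the size of hollow stars.

\begin{lemma}\label{lem:local}
Let $S$ and $B$ be faces of a $(k,d)$-complex $K$. Then
\[
K_{S,B}=\{F\subseteq Z:\ S\cup(F\cap B)\in K\}
\]
is a $(k-1,d)$-complex.
\end{lemma}

\begin{proof}
Let $S'$ be a face of $K_{S,B}$, so that $S''=S\cup(S'\cap B)$ is a face of $K$. For every $F\subseteq Z$, we have $S'\cup F\in K_{S,B}$ if and only if $S''\cup(F\cap B)\in K$. By minimality, every hollow star of $K_{S,B}$ over $S'$ is therefore contained in $B$, and it is a hollow star of $K$ over $S''$. Consequently, in a hollow cube of $K_{S,B}$ with base $S'$, all entries of all sequences lie in $B$, and these sequences form a hollow cube of $K$ with base $S''$. Its dimension is thus at most $d$.

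Now take $S'=\emptyset$, and let $C$ be a hollow star of $K_{S,B}$. Then $C\subseteq B$, and by \eqref{eq:extend} it is contained in a hollow star $C'$ of $K$. Since $B$ is a face, $C'\not\subseteq B$. Hence $|C|\le|C'|-1\le k-1$.
\end{proof}

The second fact says that independent conflicts between sets of any size can be reduced to independent conflicts between single elements. A \textbf{block cube} in $K$ consists of a set $S$ and pairs of sets $(P_l,Q_l)$, indexed by $l$ in a finite set $L$, such that
\[
S\cup P_l\cup Q_l\notin K\quad\text{for every }l\in L,
\qquad\qquad
S\cup\bigcup_{l\in L}R_l\in K\quad\text{for every selection }R_l\in\{P_l,Q_l\}.
\]

\begin{lemma}\label{lem:block}
Every block cube in a $(k,d)$-complex has $|L|\le9^kd$.
\end{lemma}

\begin{proof}
We show that there is a block cube with pairs $(P_l,\{q_l\})$, where $q_l\in Q_l$ and $l$ ranges over at least $3^{-k}|L|$ of the indices. Applying this a second time, with the two sides exchanged, gives a block cube with at least $9^{-k}|L|$ pairs of the form $(\{p_l\},\{q_l\})$. Each $\{p_l,q_l\}$ is then a hollow star over the set $S$ of that block cube. So the product of these two-element sets is a hollow cube, and $9^{-k}|L|\le d$.

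Enlarge $S$ to a maximal set for which all the selections still give faces. The sets $S\cup P_l\cup Q_l$ remain non-faces. Fix $l\in L$. Since $S\cup P_l$ is a face, there is an element $q_l\in Q_l\setminus S$. By maximality, some selection $(R^l_j)_{j\in L}$ makes $S\cup\{q_l\}\cup\bigcup_jR^l_j$ a non-face, and this forces $R^l_l=P_l$. A hollow star inside this non-face consists of $q_l$ and at most $k-1$ other elements. Hence there is a set $J_l\subseteq L\setminus\{l\}$ with $|J_l|\le k-1$ such that
\begin{equation}\label{eq:witness}
S\cup P_l\cup\{q_l\}\cup\bigcup_{j\in J_l}R^l_j\notin K .
\end{equation}

Independently for each $j\in L$, with probability $1/3$ each, either keep $j$, freeze it to $P_j$, or freeze it to $Q_j$. Let $S'$ be the union of $S$ and the frozen sets. Say that $l$ \emph{survives} if it is kept and every $j\in J_l$ is frozen to $R^l_j$. Each index survives with probability at least $3^{-k}$, so in some outcome at least $3^{-k}|L|$ indices survive. For every survivor, \eqref{eq:witness} gives $S'\cup P_l\cup\{q_l\}\notin K$. On the other hand, the union of $S'$ with any selection from the surviving pairs $(P_l,\{q_l\})$ lies inside the union of $S$ with a selection from the original pairs. It is therefore a face, and we have the required block cube.
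\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
For faces $S$ and $E$ of $K$, Lemma~\ref{lem:local} and our hypothesis provide a learner for $K_{S,E}$ with constant $\Gamma$. Let $\cA_{S,E}$ be this learner with its output intersected with $E$. Then
\begin{equation}\label{eq:compatible}
S\cup\cA_{S,E}(U)\in K\qquad\text{for every }U\in Z^*.
\end{equation}
Moreover, if $(U,z)$ is exchangeable, $|U|=s$, and $S\cup U\cup\{z\}$ is always a face of $K$, then $(U,z)$ is admissible for $K_{S,E}$, and so
\begin{equation}\label{eq:inside}
\P\big[z\in E\setminus\cA_{S,E}(U)\big]\le\frac{\Gamma}{s+1}.
\end{equation}

We also fix a family $\cI$ of at most $N^2$ subsets of $[N]$ with the following property: for all disjoint $J,J'\subseteq[N]$ with $|J|+|J'|\le k$, some $I\in\cI$ contains $J$ and is disjoint from $J'$. Such a family exists by the usual probabilistic argument. There are at most $(2N+1)^k$ pairs $(J,J')$, and $N^2$ uniformly random subsets all fail for a given pair with probability at most $\exp(-N^22^{-k})$. The union bound succeeds because $2^kk<N$ and $\ln(2N+1)<N$.

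\medskip\noindent\emph{The construction.} If the entries of $T$ do not form a face, output $\emptyset$. Otherwise let $s=\lfloor n/(N+1)\rfloor$, and take consecutive blocks $U_0,U_1,\dots,U_N$ of $T$, each of length $s$. For $I\in\cI$ and $l\in[N]$, define
\[
U_I=\bigcup_{j\in I}U_j,\qquad F_I=\cA_{U_I,B}(U_0),\qquad B_l=\bigcap_{I\in\cI:\ l\notin I}F_I .
\]
Each $B_l$ is a subset of $B$, hence a face, and \emph{it does not depend on the block $U_l$}. Call $l$ \emph{good} if $U_l\cup B_l\in K$. We output
\[
M_{A,B}(T)=B_l\cup\cA_{B_l,A}(U_l),\qquad\text{where $l$ is the first good index}.
\]
This is a face by \eqref{eq:compatible}.

\medskip\noindent\emph{A good index exists.} For each $l\in[N]$, select one of $U_l$ and $B_l$. We claim that the union of the selected sets is a face. If not, it contains a hollow star. The star has at most $k$ elements, so it lies in $\bigcup_{l\in J}U_l\cup\bigcup_{l\in J'}B_l$ for some disjoint $J,J'$ with $|J|+|J'|\le k$. Choose $I\in\cI$ containing $J$ and disjoint from $J'$. Then the star lies in $U_I\cup F_I$, which is a face by \eqref{eq:compatible}. This contradiction proves the claim. If no index were good, the pairs $(U_l,B_l)$ would therefore form a block cube with $S=\emptyset$ and $N>9^kd$ indices, contrary to Lemma~\ref{lem:block}.

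\medskip\noindent\emph{The error.} Let $(T,z)$ be admissible. If $z\in(A\cup B)\setminus M_{A,B}(T)$, then one of the following holds:
\begin{itemize}
\item[(a)] $z\in B\setminus F_I$ for some $I\in\cI$;
\item[(b)] for some $l\in[N]$, the index $l$ is good and $z\in A\setminus\cA_{B_l,A}(U_l)$.
\end{itemize}
For (a), fix $I$ and condition on $U_1,\dots,U_N$. Then \eqref{eq:inside} applies to $(U_0,z)$ and gives probability at most $\Gamma/(s+1)$.

For (b), fix $l$. Condition on all blocks other than $U_l$, which determines $B_l$, and on the multiset $V$ of entries of $(U_l,z)$. Now $(U_l,z)$ is a uniformly random ordering of $V$. If $B_l\cup V$ is a face, then \eqref{eq:inside} gives probability at most $\Gamma/(s+1)$. Otherwise, fix a hollow star $C\subseteq B_l\cup V$. The index $l$ can be good only if $z$ is an element of $C$ that occurs exactly once in $V$. This has probability at most $k/(s+1)$.

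Finally, $\max\{\Gamma,k\}\le N\Gamma$ and $s+1\ge(n+1)/(2N)$. A union bound over $I$ and $l$ gives
\[
\P\big[z\in(A\cup B)\setminus M_{A,B}(T)\big]\le\frac{N^2\Gamma+N\max\{\Gamma,k\}}{s+1}\le\frac{4N^3\Gamma}{n+1}. \qedhere
\]
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

We now show that large hollow stars and large hollow cubes each obstruct optimal proper learning. The first part below is the coupon collector argument of \cite{BHMZ20}, which does not depend on the number of labels. In the second, we place almost all the mass on the base of the cube. This forces the learner into the version space, where every line costs it a mistake. Neither part needs countability or closedness.

\begin{theorem}\label{thm:lower}
Let $\cH\subseteq\cY^\cX$ be any class.
\begin{enumerate}
\item If $\cH$ has a hollow star of size $s\ge3$, then $m_\cH(1/s,\,1/4)>\frac12(s-1)\ln(s-1)$.
\item If $k=k(\cH)<\infty$ and $\cH$ has a hollow cube of dimension $d\ge2$ with base $S$, then for every $\eps\le\frac1{4k(|S|+2)}$,
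\[
m_\cH\Big(\eps,\frac1{5k}\Big)>\frac{d-1}{8k\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we choose a realizable distribution at random and bound the average failure probability from below. Some fixed distribution is then at least as hard.

\emph{Part 1.} Let $C$ be the star and let $r=s-1$. Choose $c\in C$ uniformly, and let $\cD$ be uniform on $C\setminus\{c\}$. Draw $m\le\frac12r\ln r$ examples. The events that the individual elements appear are negatively associated. So all $r$ elements appear with probability at most
\[
\big(1-(1-1/r)^m\big)^r\le\exp\big(-re^{-2m/r}\big)\le 1/e .
\]
Otherwise at least two elements of $C$ are unseen, and given the sample, $c$ is uniform among the unseen elements. A proper learner misclassifies some element of $C$, and its error exceeds $1/s$ unless that element is $c$. It therefore fails with probability at least $(1-1/e)/2>1/4$.

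\emph{Part 2.} Let $\alpha=4k\eps$, and choose $\omega\in\Omega$ uniformly. An example from $\cD_\omega$ is generated as follows. With probability $\alpha$, draw a uniform index $i\in[d-1]$ and return $\omega_i$. Otherwise return a uniform element of $S\cup\{\omega_d\}$. Let $h$ be the output of a proper learner on $m\le(d-1)/(2\alpha)$ examples, and let $W$ be the fraction of indices $i\in[d-1]$ for which $h$ is inconsistent with $S\cup\{\omega_i\}$.

We have $\ls_{\cD_\omega}(h)\ge\alpha W$. This is immediate if $h$ is consistent with $S$. If it is not, then its error is at least $(1-\alpha)/(|S|+1)\ge\alpha$.

Fix $i\in[d-1]$. With probability at least $1/2$, the index $i$ is never drawn. Condition on this, on all the other random choices made in sampling, and on the randomness of the learner. Then $h$ is the same for all $\omega$ in a given $i$-line. The line has at most $k$ members, and $h$ is inconsistent with $S\cup\{\omega_i\}$ for at least one of them. Since the $i$-lines partition $\Omega$, we obtain $\E[W]\ge1/(2k)$.

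As $W\le1$, it follows that $W>1/(4k)$ with probability at least $1/(4k)>1/(5k)$. On this event $\ls_{\cD_\omega}(h)>\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the hollow dimension is finite, Theorem~\ref{thm:upper} gives an optimal proper learner. Conversely, an optimal proper learner with constant $c$ gives $m_\cH(\eps,\delta)\le\lceil c\ln(2/\delta)/\eps\rceil$. By the first part of Theorem~\ref{thm:lower}, a hollow star of size $s\ge3$ satisfies $\frac12(s-1)\ln(s-1)<cs\ln8+1$. Hence $k=k(\cH)$ is finite. Letting $\eps\to0$ in the second part gives $d(\cH)\le1+8ck\ln(10k)$.
\end{proof}

\section{Consequences and Limitations}\label{sec:consequences}

Theorem~\ref{thm:main} can be applied without inspecting any hollow cubes, because a learner of constant accuracy already bounds their dimension. In the three corollaries below, $\cX$ is countable or $\cH$ is closed, and error guarantees are required under every realizable distribution.

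\begin{corollary}\label{cor:weak}
Let $k=\max\{k(\cH),2\}$. The following are equivalent.
\begin{enumerate}
\item $\cH$ has an optimal proper learner.
\item $k$ is finite, and there is an $m\ge1$ such that every version space $\cH_S$ has a proper learner with expected error below $1/(2k)$ on $m$ examples.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume the first statement, so that the hollow dimension is finite. By \eqref{eq:extend}, $k(\cH_S)\le k(\cH)$. A hollow cube of $\cH_S$ with base $S'$ is a hollow cube of $\cH$ with base $S\cup S'$, so $d(\cH_S)\le d(\cH)$. Version spaces of closed classes are closed. Theorem~\ref{thm:upper} therefore gives expected error $O(1/m)$, uniformly in $S$.

Assume the second statement, and suppose that there is a hollow cube with base $S$ and dimension $d\ge2m$. Choose $\omega\in\Omega$ uniformly, and generate examples by returning $\omega_i$ for a uniform $i\in[d]$. This distribution is realizable by $\cH_S$. With probability at least $1/2$, the test index does not occur in training, and then the output is constant along each line in that direction. A hypothesis in $\cH_S$ misclassifies at least one of the at most $k$ entries that vary along such a line. The expected error is thus at least $1/(2k)$, a contradiction. Hence $d(\cH)<2m$, and Theorem~\ref{thm:main} applies.
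\end{proof}

For the classes on which \cite{AHV25} showed majorities of ERMs to attain the optimal rate, the criterion reduces to that of \cite{BHMZ20}.

\begin{corollary}\label{cor:graph}
A class of finite Graph dimension has an optimal proper learner if and only if $k(\cH)<\infty$.
\end{corollary}

\begin{proof}
On a class of Graph dimension $d_G$, ERM has sample complexity $O\big((d_G\ln(1/\eps)+\ln(1/\delta))/\eps\big)$ \cite{DSBS15}. Passing to a version space does not increase $d_G$, so Corollary~\ref{cor:weak} applies.
\end{proof}

A \emph{strict majority vote} of finitely many hypotheses predicts the label chosen by more than half of them. It is counted as wrong where no such label exists.

\begin{corollary}\label{cor:two}
Let $k(\cH)\le2$. Suppose that some learner that outputs strict majority votes of members of $\cH$ has expected error below $1/4$ at some sample size $m\ge1$. Then $\cH$ has an optimal proper learner. In particular, this holds whenever $\cH$ is properly learnable.
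\end{corollary}

\begin{proof}
In any hollow cube, the entries that vary along a line form a pair, and by \eqref{eq:extend} this pair is itself a hollow star. Two strict majorities intersect, so no strict majority vote is correct on both elements of the pair. The argument for Corollary~\ref{cor:weak} now gives $d(\cH)<2m$.
\end{proof}

The next example, a variant of the first Cantor class of \cite{DSBS15,DS14}, shows that a new parameter was needed.

\begin{example}\label{ex:cantor}
Let $\cX=\N\times\{0,1\}$. For $b\in\{0,1\}^{\N}$, let $h_b(j,u)$ be $\star$ if $u=b_j$, and the label $b$ otherwise. Let $\cH$ consist of all the $h_b$, and let $\cH^+$ be $\cH$ together with the constant function $\star$.

In both classes, a label other than $\star$ identifies the hypothesis, so both have DS dimension $1$. Both have infinite Graph dimension, as witnessed by the examples $((j,0),\star)$. In both, a set of examples is realizable as soon as its subsets of size at most two are. So both are closed and have dual Helly number $2$.

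Nevertheless, $\cH$ has no optimal proper learner, since $\prod_{j\le d}\big\{((j,0),\star),((j,1),\star)\big\}$ is a hollow cube for every $d$. The class $\cH^+$ does have one: output the hypothesis named by a label in the sample, or the constant $\star$ if there is none. Its error exceeds $\eps$ with probability at most $(1-\eps)^m$. The example also shows that no dimension characterizing optimal proper learning can be monotone under inclusion of classes.
\end{example}

\begin{remark}\label{rem:closed}
The hypothesis of Theorem~\ref{thm:main} cannot simply be removed, whichever dimension is used. For an infinite set $\cX$, consider the class $\{h_B: B\subseteq\cX\text{ finite}\}$, where $h_B$ equals $\star$ on $B$ and the label $B$ elsewhere. For $\cX=\N$ there is an optimal proper learner: output the hypothesis named in the sample, or $h_{[x_{\max}]}$ if all labels are $\star$. For general $\cX$, a proper learner must find a finite set that covers most of an unknown finitely supported distribution. By \cite{BHMSY19}, no deterministic learner can do so when $|\cX|\ge\aleph_\omega$; see also \cite{ADDST25}. Yet these classes have the same finite configurations of points and hypotheses, up to renaming. So no dimension defined by such configurations can tell them apart.
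\end{remark}

\section{Conclusion}

For classes on countable domains and for closed classes, optimal proper multiclass learning has exactly two obstructions: large hollow stars and large hollow cubes. When neither is present, two hypotheses can be merged into one at a cost of $O(1/m)$, and a single proper learner attains the optimal rate. Two questions remain. The first is whether the constant in Theorem~\ref{thm:upper} can be made polynomial in the hollow dimension. The second is whether Corollary~\ref{cor:weak} needs all version spaces, or whether every properly learnable class with $k(\cH)<\infty$ has an optimal proper learner. Corollary~\ref{cor:two} settles this for $k(\cH)\le2$.

\end{document}
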